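# Noisy Correlation Clustering with Two Clusters: A Constant-Factor Approximation on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In correlation clustering with two clusters, also known as Min-UnCut, each edge of a graph says whether its ends belong together or apart. One seeks the bipartition that contradicts the fewest edges. Under the Unique Games Conjecture, worst-case inputs admit no constant-factor approximation.

We study the semi-random model of Mathieu and Schudy on an *arbitrary* graph: each edge is noisy independently with probability $p$, and an adversary labels the noisy edges.

We give a polynomial-time algorithm with expected cost $O(pm)$ on every graph with $m$ edges. The constant is absolute, and no density or expansion is assumed. When all noisy edges are flipped, the algorithm is a constant-factor approximation for every graph and every $p\le 1/2$. On 5-edge-connected graphs we obtain the ratio $1+O(p^{1/7})$, and we identify the set of wrong edges up to $O(p^{1/7})\cdot pm$ edges. Such identification is impossible at edge connectivity 4.

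The algorithm minimizes a sum of squared angles over the semidefinite cone. The analysis uses electrical flows and packings of spanning trees.

## 1 Introduction

Correlation clustering [2] asks for a partition of a graph that contradicts few of its "similar" and "dissimilar" edge labels. With two clusters it is the minimization form of Max-Cut. The best known approximation ratio is $O(\sqrt{\log n})$ on $n$ vertices [1]. If some bipartition contradicts only an $\epsilon$ fraction of the edges, the Goemans–Williamson algorithm finds one that contradicts an $O(\sqrt\epsilon)$ fraction [4]. The square root is necessary under the Unique Games Conjecture [9, 14]. Recent preprints announce proofs of that conjecture and of the NP-hardness of every constant ratio [16].

Does this hardness survive when the errors occur at random places? Mathieu and Schudy [13] showed that on the complete graph it does not. In their model each pair is noisy with probability $p$ and an adversary labels the noisy pairs. They exceed the optimum by only an $O(n^{-1/6})$ fraction of the fully random optimum, however small $p$ is.

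Later work allows other graphs but needs many edges per vertex. Makarychev, Makarychev and Vijayaraghavan [12] obtain cost $(1+\delta)OPT+O_\delta(n\log^3 n)$. Kolla, Makarychev and Makarychev [10] treat unique games of large average degree. Guruswami, Hsieh, Kothari and Manohar [6] identify the flipped edges outside a small discarded set when $m\ge n\,\mathrm{polylog}\,n$. Sparse graphs have been handled in special families, such as grids [3]. In a bounded-degree graph with small $p$ there are far fewer noisy edges than vertices, so even an additive error of $O(n)$ says nothing.

**Our results.** Our first result (Theorem 2.1) removes all assumptions on the graph. In the semi-random model we achieve cost $O(pm)$, which is optimal up to the constant. In the fully random model the same algorithm is a constant-factor approximation, even on graphs where the optimum is much smaller than $pm$.

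Our second result (Theorem 2.2) shows that on 5-edge-connected graphs one can achieve a ratio tending to 1 as $p\to0$, and find nearly all the wrong edges.

Our third result (Theorem 2.3) is the main tool. Schild, Rao and Srivastava [17] proved that the entrywise absolute value of the transfer-current matrix has norm $O(\log^2 n)$. Gurel-Gurevich, Nachmias and Sachdeva [5] improved this to $O(\log n)$. We prove an approximate version whose bound does not depend on $n$.

The general plan of cleaning an instance with a relaxation and then running a worst-case algorithm appears in [10, 12]. Our cleaning step and its analysis are different.

**Comparison with previous results.**

1. For arbitrary bounded-degree graphs, the best published bound that we know is the worst-case one, $O(\min\{\sqrt p,\ p\sqrt{\log n}\})\,m$. We obtain $O(pm)$.
2. In the fully random model, the ratio valid for all graphs drops from $O(\sqrt{\log n})$ to a constant independent of both $n$ and $p$.
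3. Theorem 2.2 has the form of [13, Theorem 2.1(2)], with the complete graph replaced by any 5-edge-connected graph and $n^{-1/6}$ replaced by $p^{1/7}$. The bound of [12] gives a ratio near 1 only when $OPT\gg n\log^3 n$.

In other respects our results are weaker. We treat two clusters, whereas [12, 13] allow any number. Unlike [13], we give no certificate of near-optimality, and our main bounds are in expectation. Our constants are very large.

## 2 Algorithms

The input is a multigraph $G=(V,E)$ with $m$ edges and signs $\sigma_e\in\{\pm1\}$. A *clustering* is a vector $x\in\{\pm1\}^V$. It *violates* $e=ab$ if $x_ax_b\ne\sigma_e$, and $\mathrm{Cost}(x)$ is the number of violated edges. Let $d(x,x')$ be the number of edges $ab$ with $x_ax_b\neq x'_ax'_b$. All asymptotic notation hides absolute constants, and $\|\cdot\|$ is the Euclidean or spectral norm.

Fix $0<p\le 1/2$, known to the algorithm. In the *semi-random model*, each edge joins the *noisy set* $F$ independently with probability $p$. An adversary sees $F$ and then chooses a *base clustering* $x^*$ and a set $D\subseteq F$ of *wrong* edges. The input signs are those for which $x^*$ violates exactly $D$. In the *fully random model*, $D=F$. We write $OPT$ for the optimum cost and $OPT_{full}$ for the optimum when $D=F$.

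We also use the semi-random model with individual *rates* $q_e\in(0,1]$ in place of $p$. We then write $Q=\sum_e q_e$.

**The angle program.** Given unit vectors $v=(v_u)_{u\in V}$, put
$$y_e=\tfrac1\pi\arccos\big(\sigma_e\langle v_a,v_b\rangle\big)\qquad\text{for } e=ab .$$
The *angle program* with weights $w_e$ minimizes $\sum_e w_ey_e^2$. The function $\arccos^2$ is convex on $[-1,1]$, because its derivative at $\cos\phi$ is $-2\phi/\sin\phi$. So this is a convex program in the Gram matrix, and the ellipsoid method solves it to any prescribed additive accuracy. Rounding with a random hyperplane violates $e$ with probability exactly $y_e$ [4].

**Circulations.** Orient the edges of a loopless multigraph and let $\nabla$ be its edge-vertex incidence matrix. Let $\Pi$ be the orthogonal projection onto the range of $\nabla$. Then $\Gamma=I-\Pi$ projects onto the circulations. Put $\kappa_f=\Gamma_{ff}=\|\Gamma 1_f\|^2\le1$ and $\kappa_0=2^{-24}$. An edge $f$ is *testable* if $\kappa_f\ge\kappa_0$.

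**Skeletons.** Let $T$ be a forest, and let $B$ be a nonempty set of edges outside $T$, each with both ends in one component of $T$. Suppose that all edges of $T\cup B$ have rate at most $\rho_B=12Q/|B|$.

Call the ends of edges of $B$ *terminals*, and keep only the edges of $T$ that lie on paths between terminals. These split into at most $4|B|$ paths whose inner vertices are non-terminals of degree two. Cut each path greedily into pieces of total rate at most $\rho_B$. Replace each piece by one edge carrying the product of its signs. Adding $B$ gives the *skeleton* $H(T,B)$.

Two consecutive pieces have total rate above $\rho_B$. So the skeleton has at most $4|B|+2Q/\rho_B+|B|\le 6|B|$ edges. The pieces are edge-disjoint, so the skeleton is a semi-random instance with all rates at most $\rho_B$.

**Series classes.** Two non-bridge edges are in the same *series class* if they lie on exactly the same cycles. To *contract* $e=ab$ means to substitute $x_b=\sigma_ex_a$.

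Below, $\gamma_0$ is a small absolute constant fixed in Section 3.2.

---

**Algorithm 1** TWOCLUSTER

1. If some clustering has cost zero, output it.
2. Choose one representative of each series class $c$ and give it rate $1-(1-p)^{|c|}$. Contract all other edges of $G$, obtaining $G'$.
3. Ignoring loops, run DECODE with $k=3$ and $\gamma=\gamma_0$ on each component of $G'$. Output the corresponding clustering of $G$.

---

**Algorithm 2** DECODE

Input: a loopless $k$-edge-connected signed multigraph, rates with sum $Q$, and $\gamma\le\gamma_0$. Either $k=3$, or $k=5$ and all rates are equal.

1. Let $A\leftarrow E$. While $|A|\ge Q/\gamma$, perform the following *round*.
   - Put $N=|A|$, $\rho=Q/N$ and $\lambda=\ln^2(1/\rho)$. Let $\theta$ be the $(\lfloor N/12\rfloor+1)$-st largest rate in $E$. Put $\tau=\theta$ if $k=3$ and $\tau=0$ if $k=5$.
   - Take $B\subseteq A$ and forests $T_1,T_2,T_3$ from Lemma 3.6. Let $H_1=H(T_1,B)$.
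   - Let $B'\subseteq B$ be a maximal set of edges that are testable in $H_1$ and satisfy $|\Gamma_{fg}|<\kappa_0/8$ in $H_1$ for all distinct $f,g\in B'$.
   - Let $H_2=H(T_2,B')$ and $H_3=H(T_3,B')$. Let $B''$ consist of the edges of $B'$ testable in both.
   - Run TEST on $H_1,H_2,H_3$ with rate bounds $\rho_B,\rho_{B'},\rho_{B'}$, always using the input signs.
   - Split $B''$ into three *groups*. An edge is *flipped* if all three tests accuse it. Otherwise it is *doubtful* if some test suspects it, and *trusted* if none does.
   - Let $A\leftarrow A\setminus B''$.
2. The edges left in $A$, if any, form the *leftover* group. Reverse the sign of every flipped edge.
3. Give the edges of each group weight $\sqrt{s/r}$, with $s,r$ as in the table. Let $\Lambda$ be the sum of $\sqrt{sr}$ over all groups.
4. Solve the weighted angle program for the new signs to within $\Lambda$. Round with a random hyperplane.

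| Group | $s$ | $r$ |
|---|---|---|
| flipped | $(\theta+\lambda\rho^2)N$ | $(\tau+\lambda\rho^2)N$ |
| doubtful | $\lambda\rho N$ | $\lambda\rho^2N$ |
| trusted | $N$ | $(\tau^2+\lambda^2\rho^3)N$ |
| leftover | $\lvert A\rvert$ | $\sum_{e\in A}q_e$ |

---

**Algorithm 3** TEST

Input: a loopless signed multigraph with $m$ edges and a rate bound $\rho\le1/2$.

1. Compute the matrix $J$ of Theorem 2.3 for $\delta=\rho^{24}$.
2. Solve the angle program with unit weights to within $\rho^2m$, obtaining $v$ and $y$.
3. *Accuse* $f$ if $y_f\ge\kappa_0/2$. *Suspect* $f$ if $(Jy)_f\ge\kappa_0/2$.

---

Expectations below are over the noise and the final hyperplane.

**THEOREM 2.1. (MAIN THEOREM)** *TWOCLUSTER runs in polynomial time. For every graph and every $0<p\le1/2$, its output $x$ satisfies the following.*

1. *In the semi-random model, $\mathbf E[\mathrm{Cost}(x)]=O(pm)$.*
2. *In the semi-random model, $\mathbf E[\mathrm{Cost}(x)]=O(\mathbf E[OPT_{full}])$.*
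3. *For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that in the fully random model $\mathrm{Cost}(x)\le C_\epsilon\, OPT$ with probability at least $1-\epsilon$.*

The edges violated by $x$ differ from $D$ in exactly $d(x,x^*)$ places. So the first part of the next theorem says that we find the wrong edges.

**THEOREM 2.2.** *Let $G$ be loopless and 5-edge-connected. In the semi-random model, DECODE with $k=5$ and $\gamma=\gamma_0p^{5/14}$ outputs in polynomial time a clustering $x$ such that:*

1. $\mathbf E[d(x,x^*)]=O(p^{1/7})\cdot pm$.
2. $\mathbf E[\mathrm{Cost}(x)]\le \mathbf E[OPT]+O(p^{1/7})\,\mathbf E[OPT_{full}]$.

**THEOREM 2.3. (LOCALIZATION THEOREM)** *For every loopless multigraph with $m$ edges and every $0<\delta\le1/2$, one can compute in polynomial time a symmetric matrix $J$ with*
$$0\le J_{ef}\le|\Gamma_{ef}|,\qquad J_{ff}=\kappa_f,\qquad \|J\|=O(\log(1/\delta)),\qquad \sum_{e,f}(|\Gamma_{ef}|-J_{ef})^2\le\delta m .$$

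**Remarks**

1. The bound $O(pm)$ is optimal. By Lemma 3.10, $\mathbf E[OPT_{full}]=\Omega(pm)$ on every 3-edge-connected graph.

2. Part 1 of Theorem 2.2 fails at connectivity 4 for every algorithm. Take a cycle with all edges doubled, a uniformly random base clustering, and fully random noise. Suppose at least two parallel pairs have conflicting signs. Switching the arc between two of them gives an equally likely explanation of the input, so the true sign of each such pair is a fair coin. Hence $\mathbf E[d(x,x^*)]=\Omega(pm)$ once $pm$ is large.

3. Part 2 of Theorem 2.2 cannot hold on all graphs unless $NP\subseteq BPP$. Replace each of the $M$ edges of a Max-Cut instance by a path of length $\lceil K/p\rceil$. In expectation the adversary controls all but an $e^{-K}$ fraction of the paths, and $OPT_{full}\le M$. For large $K$ and small $p$ we would approximate Max-Cut arbitrarily well, which is NP-hard [7].

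## 3 Proof of Theorem 2.1

We begin with an outline. A group of $s$ edges containing $r$ wrong ones costs about $\sqrt{sr}$ in the final rounding. So we must reduce the error rate of most edges from $\rho$ to $O(\rho^2)$, with no logarithmic loss.

TEST overlooks wrong edges at rate only $\rho^3\,\mathrm{polylog}(1/\rho)$, except where other wrong edges disturb it. The three skeletons share few edges of $G$, so disturbing all three tests usually takes two further wrong edges. The spare factor of $\rho$ absorbs the logarithms and makes the sum over rounds converge.

### 3.1 Analysis of TEST Algorithm

In this subsection $E$, $m$, $F$ and $D$ refer to the input of TEST. Put
$$I_f=\sum_{g\in D\setminus\{f\}}J_{fg},$$
and call $f$ *disturbed* if $I_f\ge\kappa_0/4$.

**THEOREM 3.1.** *Let the input of TEST be semi-random with all rates at most $\rho$, and let $\lambda=\ln^2(1/\rho)$. In expectation:*

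1. *$O(\lambda\rho m)$ edges are suspected.*
2. *$O(\lambda\rho^2m)$ edges are wrong and testable but not accused.*
3. *$O(\lambda\rho^2m)$ edges are accused but neither wrong nor disturbed.*
4. *$O(\lambda^2\rho^3m)$ edges are wrong and testable but neither suspected nor disturbed.*

By enlarging $F$ we may assume that all rates equal $\rho$. We discard isolated vertices, so there are at most $2m$ vertices. Replacing $v_u$ by $x^*_uv_u$ and $\sigma_{ab}$ by $x_a^*x_b^*\sigma_{ab}$ leaves $y$ unchanged. So we assume that $\sigma_e=-1$ exactly when $e\in D$. Put $\alpha=\max(1,\|J\|)$, so that $\alpha^2=O(\lambda)$.

We will show that $y$ is close to $\hat y=J1_D$, which superposes one truncated electrical flow for each wrong edge.

**LEMMA 3.1.** $\|y\|^2\le\sum_{f\in D}\kappa_f+\rho^2m$.

*Proof.* Let $\xi\in\mathbb R^E$ have independent uniform $\pm1$ entries on $D$ and zeros elsewhere. Choose $\phi$ with $\nabla\phi=\pi\,\Pi\xi$, and give vertex $u$ the vector $(\cos\phi_u,\sin\phi_u)$. For every edge,
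$$\sigma_e\cos((\nabla\phi)_e)=\cos((\nabla\phi)_e-\pi\xi_e)=\cos(\pi(\Gamma\xi)_e).$$
So this solution has value at most $\|\Gamma\xi\|^2$, whose mean is $\sum_{f\in D}\kappa_f$. ∎

For a matching lower bound, define the flow $j_f(e)=\operatorname{sign}(\Gamma_{ef})J_{ef}$. Fix a decomposition of $j_f$ into simple paths and cycles $P$ that follow its direction, with weights $\omega_f(P)\ge0$. The total weight through an edge $e$ is $J_{ef}$. The total weight of paths with an end at $u$ is $|(\nabla^Tj_f)(u)|$. This decomposition depends only on the graph and $J$.

For any unit vectors $v$, let $\angle_v(P)$ be the angle between the vectors at the two ends of $P$, divided by $\pi$. For a cycle it is zero. Define
$$\Phi_f(v)=\sum_{P\ni f}\omega_f(P)\,\angle_v(P)\in[0,1].$$

**LEMMA 3.2.** *Every $f$ satisfies $\Phi_f(v)\le(J(y+1_D))_f$. Every $f\in D$ satisfies $(Jy)_f\ge\kappa_f-I_f-\Phi_f(v)$.*

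*Proof.* The angle across an edge $e$ is at most $\pi(y_e+1_D(e))$. The triangle inequality on the sphere gives the first claim.

Now let $f\in D$, and let $P$ contain $f$ and no other wrong edge. Walk along $P$ and negate the vectors that come after $f$. Consecutive angles become $\pi y_e$, so $\sum_{e\in P}y_e\ge1-\angle_v(P)$. Such $P$ have total weight at least $\kappa_f-I_f$. Summing over them gives the second claim. ∎

The next lemma says that no choice of vectors makes $\Phi$ correlate with the noise. It is uniform over $v$, which is how we handle the adversary.

**LEMMA 3.3.** *For every fixed $L$-Lipschitz map $\Psi:\mathbb R^E\to\mathbb R^E$,*
$$\mathbf E\sup_v\,\langle 1_F-\rho\mathbf 1,\ \Psi(\Phi(v))\rangle=O(L\rho^3m).$$

*Proof.* For a bounded set $S\subseteq\mathbb R^E$ let $\mathrm{width}(S)=\mathbf E\sup_{z\in S}\langle g,z\rangle$, where $g$ is standard Gaussian. We use two standard facts [11]. Symmetrization and comparison with Gaussians give $\mathbf E\sup_{z\in S}\langle1_F-\rho\mathbf 1,z\rangle=O(\mathrm{width}(S))$. By the Sudakov–Fernique inequality, an $L$-Lipschitz map multiplies width by at most $L$.

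Hyperplane rounding writes $\Phi(v)$ as an average of vectors $\Phi(x)$ with $x\in\{\pm1\}^V$. So it suffices to show that these vectors form a set of width $O(\rho^3m)$.

Put $\beta=\rho^6$, so $\delta=\beta^4$. Call a vertex *light* if its degree is at most $1/\beta$. Let $Z$ contain each light vertex independently with probability $\beta$, and all other vertices. Then $\mathbf E|Z|\le4\beta m$. Put $\zeta_u=1_Z(u)/\beta$ for light $u$ and $\zeta_u=1$ otherwise.

In the sum defining $\Phi_f(x)$, multiply the term of each path with ends $a,b$ by $\zeta_a\zeta_b$. This gives an unbiased estimate of $\Phi_f(x)$ that reads $x$ only on $Z$. Two terms are independent unless their paths share a light end. In that case the product of their multipliers has mean at most $\beta^{-2}$. So the variance is at most
$$\beta^{-2}\sum_{u\text{ light}}(\nabla^Tj_f)(u)^2\le2\beta^{-3}\|j_f-\Gamma1_f\|^2 .$$
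Here we used $\nabla^T\Gamma=0$ and Cauchy–Schwarz at each light vertex.

Clip the estimates to $[0,1]$, obtaining a vector $\Phi^Z(x)$. Clipping only reduces the error, so Theorem 2.3 gives
$$\mathbf E_Z\|\Phi(x)-\Phi^Z(x)\|^2\le2\beta^{-3}\delta m=2\beta m .$$
Hence for all $g$ and $x$,
$$\langle g,\Phi(x)\rangle\le\mathbf E_Z\max_{x'}\langle g,\Phi^Z(x')\rangle+\|g\|\sqrt{2\beta m}.$$
For fixed $Z$ the maximum is over at most $2^{|Z|}$ vectors of norm at most $\sqrt m$. Its mean over $g$ is therefore $O(\sqrt{m|Z|})$. So the width is $O(\sqrt\beta\,m)=O(\rho^3m)$. ∎

From now on $\Phi=\Phi(v)$ for the computed solution $v$. Put $M=J^2+J$, so $\|M\|\le2\alpha^2$. Lemma 3.2 gives, entrywise,
$$\Phi\le J(y-\hat y)+M1_F. \tag{3.1}$$

**LEMMA 3.4.** $\mathbf E\|y-\hat y\|^2=O(\alpha^2\rho^2m)$.

*Proof.* Since $\|J1_f\|^2\le\|\Gamma1_f\|^2=\kappa_f$ and $J$ is nonnegative,
$$\|\hat y\|^2\le\sum_{f\in D}\kappa_f+\sum_{f\ne g\in F}(J^2)_{fg}.$$
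By Lemma 3.2,
$$\langle y,\hat y\rangle=\sum_{f\in D}(Jy)_f\ge\sum_{f\in D}\kappa_f-\sum_{f\ne g\in F}J_{fg}-\langle1_F,\Phi\rangle .$$
Combine these with Lemma 3.1. The terms $\sum_{f\in D}\kappa_f$ cancel, leaving
$$\|y-\hat y\|^2\le\rho^2m+\sum_{f\ne g\in F}(J^2+2J)_{fg}+2\langle1_F,\Phi\rangle .$$
The middle sum has mean at most $3\alpha^2\rho^2m$. Write $X^2=\mathbf E\|y-\hat y\|^2$. Lemma 3.3 and (3.1) give
$$\mathbf E\langle1_F,\Phi\rangle\le\rho\,\mathbf E\langle\mathbf 1,\Phi\rangle+O(\rho^3m)\le\alpha\rho\sqrt m\,X+O(\alpha^2\rho^2m).$$
Thus $X^2\le2\alpha\rho\sqrt m\,X+O(\alpha^2\rho^2m)$, which proves the lemma. ∎

**LEMMA 3.5.** *The expected number of edges $f\in F$ with $\Phi_f\ge\kappa_0/4$ is $O(\alpha^4\rho^3m)$.*

*Proof.* Let $\psi$ be $0$ below $\kappa_0/8$, be $1$ above $\kappa_0/4$, and be linear in between. Put $z_f=\psi(\Phi_f)$ and $Y=\mathbf E\sum_fz_f$.

If $z_f>0$, then by (3.1) one of $(J(y-\hat y))_f$ and $(M1_F)_f$ exceeds $\kappa_0/16$. Therefore
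$$\sum_fz_f=O\big(\alpha^2\|y-\hat y\|^2+\langle1_F,Mz\rangle\big).$$
The map $\Phi\mapsto Mz$ is $O(\alpha^2)$-Lipschitz, and $\|z\|^2\le\sum_fz_f$. So Lemma 3.3 gives
$$\mathbf E\langle1_F,Mz\rangle\le\rho\,\mathbf E\langle\mathbf 1,Mz\rangle+O(\alpha^2\rho^3m)\le2\alpha^2\rho\sqrt{mY}+O(\alpha^2\rho^3m).$$
With Lemma 3.4 we get $Y=O(\alpha^4\rho^2m+\alpha^2\rho\sqrt{mY})$, hence $Y=O(\alpha^4\rho^2m)$. A last application of Lemma 3.3 gives $\mathbf E\langle1_F,z\rangle\le\rho Y+O(\rho^3m)$. ∎

*Proof.* (Of Theorem 3.1) The number of suspected edges is $O(\|Jy\|^2)$. By Lemma 3.1 this is $O(\alpha^2(|F|+\rho^2m))$, which gives part 1.

An edge counted in part 2 has $\hat y_f\ge\kappa_0$ and $y_f<\kappa_0/2$. An edge counted in part 3 has $\hat y_f=I_f<\kappa_0/4$ and $y_f\ge\kappa_0/2$. Both parts follow from Lemma 3.4.

An edge counted in part 4 has $\Phi_f\ge\kappa_0/4$ by Lemma 3.2, so Lemma 3.5 applies. ∎

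### 3.2 Analysis of One Round

The theorem of Nash-Williams and Tutte [15, 18] states that a $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees. They can be found in polynomial time. Doubling every edge shows that a $k$-edge-connected multigraph has spanning trees $S_1,\dots,S_k$ such that *each edge lies in at most two of them*.

Note that $\theta\le Q/(\lfloor N/12\rfloor+1)\le12\rho$.

**LEMMA 3.6.** *In each round one can find, without reading the signs, a set $B\subseteq A$ with $|B|\ge N/10$ and forests $T_1,T_2,T_3$ such that:*

- *each $T_i$ is disjoint from $B$ and connects the two ends of every edge of $B$;*
- *all edges of $B\cup T_1\cup T_2\cup T_3$ have rate at most $\theta$;*
- *$K=T_1\cap T_2\cap T_3$ has at most $4N$ edges if $k=3$, and is empty if $k=5$.*

*Proof.* Let $k=5$. Each edge is missed by at least three of the five trees. So one of the ten triples of trees misses a set $B$ of at least $N/10$ edges of $A$. Use that triple.

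Let $k=3$. Let $R$ consist of the $\lfloor N/12\rfloor$ edges of largest rate. Some tree, say $S_1$, misses at least $N/3$ edges of $A$. Extend $S_1\setminus R$ to a spanning forest $T_0$ of $G-R$, which adds at most $|R|$ edges. Put $B=A\setminus(R\cup T_0)$. Then $|B|\ge N/3-2|R|\ge N/6$, and $G-R-B$ has the same components as $G-R$.

Extend each $S_i\setminus(R\cup B)$ to a spanning forest $T_i$ of $G-R-B$. This adds at most $|R|+|B|$ edges. Since $S_1\cap S_2\cap S_3=\emptyset$, every edge of $K$ was added to some $T_i$. So $|K|\le3(|R|+|B|)\le4N$. ∎

Since $\theta\le12\rho\le\rho_B\le\rho_{B'}$, the rate condition in the definition of a skeleton holds.

**LEMMA 3.7.** *The sets $B'$ and $B''$ have size $\Omega(N)$.*

*Proof.* We first show that in any skeleton $H(T,B)$, at most $|B|/4$ edges of $B$ are untestable. Let $C$ be the matrix whose rows are the signed fundamental cycles of the edges of $B$. It is totally unimodular, its rows are a basis of the circulations, and its columns indexed by $B$ form the identity. So $\Gamma=C^T(CC^T)^{-1}C$, and the $B\times B$ block of $\Gamma$ is $(CC^T)^{-1}$.

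The skeleton has at most $6|B|$ edges, so Cauchy–Binet gives $\det(CC^T)\le2^{6|B|}$. Hadamard's inequality then gives $\prod_{f\in B}\kappa_f\ge2^{-6|B|}$. All factors are at most 1, so at most $|B|/4$ of them are below $2^{-24}$.

A row of $\Gamma$ has at most $64/\kappa_0^2$ entries of absolute value at least $\kappa_0/8$. By maximality, $|B'|=\Omega(|B|)$. Applying the first claim to $H_2$ and $H_3$ gives $|B''|\ge|B'|/2$. ∎

So the three tests have $O(N)$ edges and rate bounds $\Theta(\rho)$. Since $\rho\le\gamma\le\gamma_0$, we fix $\gamma_0$ so that these rate bounds are at most $1/2$. The sets $A,B,B',B''$ and the underlying graphs of the skeletons do not depend on the signs.

**LEMMA 3.8.** *For each $f\in B''$ there is an event $\mathcal D_f$, determined by $F\setminus\{f\}$, that occurs whenever $f$ is disturbed in all three tests. These events satisfy*
$$\sum_{f\in B''}\Pr(\mathcal D_f)=O((\tau+\lambda\rho^2)N).$$

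*Proof.* Let $J^{(i)}$ be the matrix of the $i$-th test, and let $g\ne f$ be an edge of $G$. If $g$ is part of an edge $\bar g$ of $H_i$, put $a_i(f,g)=J^{(i)}_{f\bar g}$. Otherwise put $a_i(f,g)=0$. Let $\mathcal D_f$ be the event that
$$\sum_{g\in F\setminus\{f\}}a_i(f,g)\ge\kappa_0/4\qquad\text{for } i=1,2,3.$$
Every wrong edge of a skeleton contains an edge of $F$. So $\mathcal D_f$ occurs if $f$ is disturbed three times.

Call $g$ a *partner* of $f$ if $a_i(f,g)\ge\kappa_0/8$ for all three $i$. A partner appears in all three skeletons, so it lies in $K\cup B'$. The definition of $B'$ excludes $g\in B'$. Each $g\in K$ is a partner of at most $64/\kappa_0^2$ edges, because the columns of $J^{(1)}$ have norm at most 1. So the expected number of edges $f$ with a partner in $F$ is $O(\theta|K|)=O(\tau N)$.

Now suppose $\mathcal D_f$ occurs and no partner of $f$ is in $F$. Put $a=a_1+a_2+a_3$. Each $g\in F\setminus\{f\}$ has $a_i(f,g)<\kappa_0/8$ for some $i$. So the remaining edges of $F\setminus\{f\}$ have total $a(f,\cdot)$-weight at least $\kappa_0/8$. Therefore
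$$\sum_{g\ne g'\in F\setminus\{f\}}a(f,g)\,a(f,g')\ge\kappa_0^2/32 .$$
By Markov's inequality this has probability $O\big((\sum_gq_g\,a(f,g))^2\big)$. Each skeleton edge has total rate $O(\rho)$, so
$$\sum_gq_g\,a(f,g)=O(\rho)\sum_i(J^{(i)}\mathbf 1)_f.$$
Summing the squares over $f$ gives $O(\rho^2)\sum_i\|J^{(i)}\mathbf 1\|^2=O(\lambda\rho^2N)$. ∎

Let $D^+$ be the set of edges that $x^*$ violates after the signs of the flipped edges are reversed.

**LEMMA 3.9.** *In expectation, each group has $O(s)$ edges and $O(r)$ edges of $D^+$, with $s,r$ as in the table.*

*Proof.* The claim is immediate for the leftover group.

A flipped edge in $D^+$ was not wrong, yet was accused three times. Either $\mathcal D_f$ occurs, or some test counts it in Theorem 3.1(3). This gives $O((\tau+\lambda\rho^2)N)$ such edges. All other flipped edges are in $F$, which adds at most $\theta N$.

There are $O(\lambda\rho N)$ doubtful edges by Theorem 3.1(1). A wrong doubtful edge escaped accusation in some test, so Theorem 3.1(2) bounds these by $O(\lambda\rho^2N)$.

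For a wrong trusted edge $f$, either some test counts it in Theorem 3.1(4), or $f\in F$ and $\mathcal D_f$ occurs. The last two events are independent. So the expected number of wrong trusted edges is
$$O(\lambda^2\rho^3N)+\theta\cdot O((\tau+\lambda\rho^2)N)=O((\tau^2+\lambda^2\rho^3)N),$$
using $\theta\tau=\tau^2$ and $\theta\le12\rho$. ∎

### 3.3 Analysis of DECODE Algorithm

**THEOREM 3.2.** *Let $q_{\max}$ be the largest rate. In the semi-random model, the output of DECODE satisfies*
$$\mathbf E[d(x,x^*)]=O\Big(\chi+\gamma^{2/5}+\frac{\sqrt{q_{\max}}}{\gamma}\Big)\,Q,$$
*where $\chi=1$ if $k=3$ and $\chi=0$ if $k=5$.*

*Proof.* By Lemma 3.9 and the choice of weights,
$$\mathbf E\sum_{e\in D^+}w_e=O(\Lambda)\qquad\text{and}\qquad\mathbf E\sum_e1/w_e=O(\Lambda).$$
Also $\mathbf E|D^+|=O(\Lambda)$, since $r=O(s)$ in every row of the table.

The clustering $x^*$ is feasible for the final program, with value $\sum_{e\in D^+}w_e$. So by Cauchy–Schwarz the computed solution satisfies
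$$\mathbf E\sum_ey_e\le\Big(\mathbf E\sum_ew_ey_e^2\Big)^{1/2}\Big(\mathbf E\sum_e1/w_e\Big)^{1/2}=O(\Lambda).$$
If $x$ and $x^*$ differ on an edge, one of them violates its new sign. Hence $\mathbf E[d(x,x^*)]=O(\Lambda)$.

It remains to bound $\Lambda$. The leftover group contributes at most $\sqrt{q_{\max}}\,Q/\gamma$. By the table, a round contributes
$$O(\tau N+\lambda\rho^{3/2}N)=O(\tau N+\rho^{2/5}Q).$$
By Lemma 3.7, $N$ shrinks by at least a constant factor in every round. So $\rho$ grows at least geometrically and stays at most $\gamma$. The terms $\rho^{2/5}Q$ therefore sum to $O(\gamma^{2/5}Q)$.

For $k=3$ we must also sum $\theta N$. Let $q_{(1)}\ge q_{(2)}\ge\cdots$ be the sorted rates, and let $i=\lfloor N/12\rfloor+1$. Then
$$\theta N\le12\,i\,q_{(i)}\le24\sum_{i/2<j\le i}q_{(j)} .$$
An index $j$ appears here only when $j\le N<24j$, which holds in $O(1)$ rounds. So the total is $O(Q)$. ∎

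### 3.4 Proof of Theorem 2.1 (1)

Every cycle of $G$ is a union of series classes, so it contains a representative. Thus the contracted edges form a forest, and $G'$ is well defined.

A cut of $G'$ is a cut of $G$ made of representatives. A cut of size one would be a bridge. A cut of size two would lie in one series class, because cycles meet cuts evenly. So every component of $G'$ with more than one vertex is 3-edge-connected.

For $Y\subseteq E$, let $Y'$ consist of the representatives of the classes that $Y$ meets an odd number of times. The set $Y\triangle Y'$ meets every cycle evenly, so it is a cut. Hence if some clustering violates exactly $Y$, another violates exactly $Y'$. The latter satisfies all contracted edges, so it is a clustering of $G'$. Since $|Y'|\le|Y|$, the two graphs have the same optimum.

Take $Y=D$, and call a representative noisy if its class meets $F$. Then $G'$ is a semi-random instance with wrong set $D'$ and the rates of Algorithm 1. Let $Q$ now be the sum of all these rates, so $Q\le pm$. Applying Theorem 3.2 to each component gives
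$$\mathbf E[\mathrm{Cost}(x)]\le\mathbf E|D'|+O(Q)=O(Q). \tag{3.2}$$

Each call to DECODE has $O(\log m)$ rounds, and each round solves a constant number of convex programs of polynomial size. The weights are needed only up to a factor of 2, so they can be taken rational. The running time is polynomial. ∎

### 3.5 Lower Bound

**LEMMA 3.10.** *With $Q$ as in (3.2), $\mathbf E[OPT_{full}]=\Omega(Q)$ and $\Pr(OPT_{full}<Q/300)\le2e^{-Q/24}$.*

*Proof.* Work in $G'$, with all base labels equal to $+1$. The representative $e$ of a class $c$ is wrong with probability $\tilde q_e/2$, independently of the others, where
$$\tilde q_e=1-(1-2p)^{|c|}\ge q_e.$$
The graph $G'$ has three spanning forests with no common edge. So some spanning forest $T$ has $\sum_{e\notin T}q_e\ge Q/3$.

Generate the signs outside $T$ in two steps. First put each $e\notin T$ into a set $U$ with probability $\tilde q_e$. Then give the edges of $U$ uniform signs, and the other edges outside $T$ the sign $+1$. Condition on $U$ and on all signs outside $U$, and suppose $u=|U|\ge1$.

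As in the construction of a skeleton, the part of $T$ that connects the ends of edges of $U$ splits into at most $4u$ paths. Given a clustering, mark each violated edge of $U$, and each path with an odd number of violated edges. There are at most as many marks as violated edges, and the marks determine all signs on $U$. Therefore
$$\Pr(OPT_{full}\le u/50)\le2^{-u}\sum_{i\le u/50}\binom{5u}{i}\le2^{-u}(250e)^{u/50}\le2^{-0.8u}.$$
Since $\mathbf E|U|\ge Q/3$, the first claim follows. A Chernoff bound gives $|U|\ge Q/6$ except with probability $e^{-Q/24}$, and the second claim follows. ∎

### 3.6 Proof of Theorem 2.1 (2) and (3)

Part 2 follows from (3.2) and Lemma 3.10.

For part 3, let $Q_0=24\ln(4/\epsilon)$. By (3.2) and Markov's inequality, $\mathrm{Cost}(x)=O(Q/\epsilon)$ with probability at least $1-\epsilon/2$. If $Q\ge Q_0$, then $OPT\ge Q/300$ with probability at least $1-\epsilon/2$. If $Q<Q_0$, then either $OPT=0$ and the first step of TWOCLUSTER is optimal, or $OPT\ge1>Q/Q_0$. In every case the ratio is bounded in terms of $\epsilon$. ∎

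## 4 Proof of Theorem 2.2

Apply Theorem 3.2 with $k=5$, $Q=pm$ and $q_{\max}=p$. For $\gamma=\gamma_0p^{5/14}$, both $\gamma^{2/5}$ and $\sqrt p/\gamma$ are $O(p^{1/7})$. This proves part 1.

For part 2 we show that the base clustering is nearly optimal. We count cuts through a tree packing, following Karger [8].

**LEMMA 4.1.** *On a 5-edge-connected graph, $\mathbf E[\,|D|-OPT\,]=O(p^{5/4}m)$.*

*Proof.* An optimal clustering differs from $x^*$ on a cut. At least half of the edges of this cut are in $F$, and its size is at least $|D|-OPT$. So it suffices to bound the expected size of the largest cut with half of its edges in $F$.

A cut of size $s$ meets one of the trees $S_1,\dots,S_5$ in at most $2s/5$ edges, and that intersection determines the cut. So there are at most $5(5em/2s)^{2s/5}$ cuts of size $s$. Each has half of its edges in $F$ with probability at most $2^sp^{s/2}$. Put $s_0=40p^{5/4}m$. Then such a cut of size $s$ exists with probability at most $5(s_0/s)^{2s/5}$.

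Nonempty cuts have $s\ge5$. So the expected size of the largest one is at most
$$2s_0+\sum_{s\ge\max(5,2s_0)}5s\,(s_0/s)^{2s/5}\le2s_0+5s_0\sum_{s\ge5}2^{1-2s/5}=O(s_0).\qquad∎$$

Since $\mathrm{Cost}(x)\le|D|+d(x,x^*)$, part 1 and Lemma 4.1 give
$$\mathbf E[\mathrm{Cost}(x)]\le\mathbf E[OPT]+O(p^{1/7})\,pm.$$
The graph has no bridges and all its series classes are single edges. So Lemma 3.10 gives $pm=O(\mathbf E[OPT_{full}])$, which proves part 2. ∎

## 5 Proof of Theorem 2.3

We write $\Pi$ as an integral along a heat flow and control it by entropy. This idea comes from [5]. The new step is to cut the heat kernel at a fixed height $\eta$. The part above $\eta$ can dissipate only $\ln(1/\eta)$ entropy, and the part below $\eta$ is small in Frobenius norm.

### 5.1 Reduction to One Test Vector

Discard isolated vertices. Let $|\Pi|$ be the entrywise absolute value of $\Pi$. Let $\mathcal J$ be the compact convex set of symmetric matrices $J$ with $0\le J\le|\Pi|$ entrywise and $\||\Pi|-J\|_F^2\le\delta m$.

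**LEMMA 5.1.** *Let $c\in\mathbb R^E$ have all entries at least 1, with $\|c\|^2=2m$. Then some $J\in\mathcal J$ has $c^TJc=O(m\log(1/\delta))$.*

We first deduce the theorem. For a nonnegative symmetric matrix,
$$\|J\|=\max_\nu\sum_{e,f}J_{ef}\sqrt{\nu_e\nu_f},$$
where $\nu$ ranges over probability vectors. The sum is linear in $J$ and concave in $\nu$. For each $\nu$, Lemma 5.1 with $c_e=\sqrt{1+m\nu_e}$ gives a $J\in\mathcal J$ for which the sum is $O(\log(1/\delta))$. By the minimax theorem, a single $J\in\mathcal J$ works for all $\nu$.

Off the diagonal, $|\Pi|$ and $|\Gamma|$ agree. Resetting the diagonal of $J$ to $\kappa_f$ increases its norm by at most 1, and gives the required matrix.

All conditions on $J$ are convex, and the existence statement for $\delta/2$ leaves slack. So the ellipsoid method finds $J$ in time polynomial in $m$ and $\log(1/\delta)$. ∎

### 5.2 Proof of Lemma 5.1

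Put $\mu(u)=\sum_{e\ni u}c_e^2$. Then $\mu(u)\ge1$ and $\sum_u\mu(u)=4m$. Let $\Delta=\operatorname{diag}(\mu)$ and $L=\nabla^T\nabla$. For each vertex $z$ define the heat flow
$$h^z_t=e^{-t\Delta^{-1}L}\Delta^{-1}1_z .$$
It is nonnegative and satisfies $\sum_u\mu(u)h_t^z(u)=1$. With $X=\nabla\Delta^{-1/2}$ we have
$$2\int_0^\infty\sum_z\mu(z)(\nabla h^z_t)(\nabla h^z_t)^Tdt=2\int_0^\infty Xe^{-2tX^TX}X^Tdt=\Pi . \tag{5.1}$$

**Dissipation.** Let $\varphi$ be continuous and nondecreasing on $[0,\infty)$ with $\varphi(0)=0$, and put $\Theta(s)=\int_0^s\varphi$. The time derivative of the nonnegative quantity $\sum_u\mu(u)\Theta(h_t^z(u))$ is $-\langle\nabla h^z_t,\nabla\varphi(h^z_t)\rangle$. Its initial value is $\mu(z)\Theta(1/\mu(z))\le\varphi(1)$. Therefore
$$\int_0^\infty\langle\nabla h^z_t,\nabla\varphi(h^z_t)\rangle\,dt\le\varphi(1). \tag{5.2}$$

Let $\eta=(\delta/96)^4$. Split each $h=h^z_t$ into $h^-=\min(h,\eta)$ and $h^+=h-h^-$. Define an operator $\mathcal A:\mathbb R^E\to L^2(V\times[0,\infty))$ by
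$$(\mathcal A\xi)(z,t)=\sqrt{2\mu(z)}\,\langle\nabla h_t^z,\xi\rangle .$$
Define $\mathcal A_+$ and $\mathcal A_-$ in the same way from $h^+$ and $h^-$. Then $\mathcal A=\mathcal A_++\mathcal A_-$. By (5.1), $\mathcal A^*\mathcal A=\Pi$, so $\|\mathcal A\|\le1$.

**The low part.** Take $\varphi(s)=\min(s,\eta)$ in (5.2). Since $\langle\nabla h,\nabla h^-\rangle\ge\|\nabla h^-\|^2$, the Hilbert–Schmidt norm of $\mathcal A_-$ satisfies
$$\|\mathcal A_-\|_F^2\le8\eta m. \tag{5.3}$$

**The high part.** Take $\varphi(s)=\ln\max(1,s/\eta)$. On each edge $e=ab$,
$$(\nabla h^+)_e^2\le(h(a)+h(b))\,(\nabla h)_e\,(\nabla\varphi(h))_e .$$
This follows from $\ln s-\ln s'\ge(s-s')/s$ for $s\ge s'>0$. Also $\sum_{e=ab}c_e^2(h(a)+h(b))=\sum_u\mu(u)h(u)=1$. So Cauchy–Schwarz gives
$$\Big(\sum_ec_e|(\nabla h^+)_e|\Big)^2\le\langle\nabla h,\nabla\varphi(h)\rangle .$$
Define
$$W=2\int_0^\infty\sum_z\mu(z)\,|\nabla (h_t^z)^+|\,|\nabla (h_t^z)^+|^T\,dt .$$
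Then $|\mathcal A_+^*\mathcal A_+|\le W$ entrywise, and (5.2) gives
$$c^TWc\le8m\ln(1/\eta). \tag{5.4}$$

Let $J$ be the entrywise minimum of $|\Pi|$ and $W$. By (5.4), $c^TJc=O(m\log(1/\delta))$. It remains to show that $J\in\mathcal J$.

**The error.** Let $E_0=\{e:(Wc)_e\le\eta^{-1/2}c_e\}$. Since all $c_e\ge1$, (5.4) gives
$$|E\setminus E_0|\le8\sqrt\eta\,\ln(1/\eta)\,m.$$
Every row of $\Pi$ has norm at most 1. So the entries outside $E_0\times E_0$ contribute at most $2|E\setminus E_0|$ to $\||\Pi|-J\|_F^2$.

By the Schur test with the vector $c$, the $E_0\times E_0$ block of $W$ has norm at most $\eta^{-1/2}$. So $\mathcal A_+$ restricted to $\mathbb R^{E_0}$ has norm at most $\eta^{-1/4}$. Entrywise,
$$0\le|\Pi|-J\le|\Pi-\mathcal A_+^*\mathcal A_+|=|\mathcal A^*\mathcal A_-+\mathcal A_-^*\mathcal A_+| .$$
By (5.3), the $E_0\times E_0$ block of the right side has squared Frobenius norm at most
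$$(1+\eta^{-1/4})^2\cdot8\eta m\le32\sqrt\eta\,m.$$
Finally, $\ln(1/\eta)\le4\eta^{-1/4}$, so
$$\||\Pi|-J\|_F^2\le\big(32+16\ln(1/\eta)\big)\sqrt\eta\,m\le96\,\eta^{1/4}m=\delta m .\qquad∎$$

## References

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev. $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems. In *STOC*, 2005.

[2] N. Bansal, A. Blum, and S. Chawla. Correlation clustering. *Machine Learning*, 56:89–113, 2004.

[3] A. Globerson, T. Roughgarden, D. Sontag, and C. Yildirim. How hard is inference for structured prediction? In *ICML*, 2015.

[4] M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42:1115–1145, 1995.

[5] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

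[6] V. Guruswami, J.-T. Hsieh, P. Kothari, and P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. In *FOCS*, 2023. arXiv:2309.16897.

[7] J. Håstad. Some optimal inapproximability results. *J. ACM*, 48:798–859, 2001.

[8] D. Karger. Minimum cuts in near-linear time. *J. ACM*, 47:46–76, 2000.

[9] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 37:319–357, 2007.

[10] A. Kolla, K. Makarychev, and Y. Makarychev. How to play unique games against a semi-random adversary. In *FOCS*, 2011. arXiv:1104.3806.

[11] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[12] K. Makarychev, Y. Makarychev, and A. Vijayaraghavan. Correlation clustering with noisy partial information. In *COLT*, 2015. arXiv:1406.5667.

[13] C. Mathieu and W. Schudy. Correlation clustering with noisy input. In *SODA*, 2010.

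[14] E. Mossel, R. O'Donnell, and K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 171:295–341, 2010.

[15] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *J. London Math. Soc.*, 36:445–450, 1961.

[16] OpenAI. The Unique Games Theorem; Constant-factor hardness of Min-UnCut. Preprints, github.com/openai/math, 2026.

[17] A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In *SODA*, 2018. arXiv:1708.01632.

[18] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *J. London Math. Soc.*, 36:221–230, 1961.
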